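# Sampling Every Layer: Near-Optimal Approximation of Deep Softmax Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Baharav et al. showed that the softmax layer at the end of a network can be approximated from a sample of its weights. We ask whether every layer can be sampled. The obstacle is bias: each nonlinearity turns noise into a systematic error, and these errors add up across the width. We prove that for networks with analytic activations, bias can be removed at almost no cost. Suppose that a budget of $B$ samples keeps the *linearized* variance of every neuron small near the true activations of a depth-$L$ network. Then $B\cdot(L\log B)^{O(\log\log B)}$ samples suffice to estimate every neuron, and to draw from the output softmax with inverse-polynomial total variation error. The same variance condition is necessary for estimating every neuron. When the weights are known and only the biases are sampled, the overhead falls to $(L\log B)^{O(1)}$. Smoothness is essential: some ReLU networks with $n$ neurons need an overhead of $n^{1-o(1)}$ from every adaptive algorithm.

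## 1 Introduction

A feedforward network computes pre-activations

$$z_i=b_i+\sum_j W_{ij}\,\phi_j(z_j),\tag{1}$$

where the sum runs over neurons in earlier layers. Its output is the softmax of the last layer. Exact evaluation reads every weight.

Baharav et al. [1] replace the last matrix-vector product by a statistical estimate, whose cost depends on a variance proxy and not on the inner dimension. They point out that the last layer is often a small part of the total work. It is therefore natural to sample every sum in (1).

Doing so directly can fail even when the network is very stable. Take $w$ neurons with value zero, each estimated from $N$ samples of unit variance, and the output $w^{-1/2}\sum_j z_j^2$. The gradient of the output has norm at most $2$ on $[-1,1]^w$. Yet the plug-in estimate has mean $\sqrt w/N$, so it needs $N\gtrsim\sqrt w$.

In one layer, multiplying two independent estimates removes this bias. In a deep network each of those estimates needs independent estimates of its own, so the cost grows exponentially with depth. We show that both the polynomial loss in width and the exponential loss in depth can be avoided.

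**Key Observations:** First, several noisy replicas of the network can share an activation gate whose error is affine in each replica and depends on only one of them to first order. The network's error then expands into trees that branch at every internal node. Second, a tree has mean zero as soon as one leaf carries noise found in no other leaf. A tree with $m$ leaves has a leaf at depth at most $\log_2 m$. To cancel bias through order $m$, a replica therefore only needs to remember about $\log_2 m$ steps of its history. Third, the Jacobian of a network is affine in the slopes of each layer. This lets a first-order variance bound control every higher order.

**Outline:** Section 2 reviews earlier work, and Section 3 defines the model. Section 4 gives the algorithm and its guarantees. Section 5 gives the lower bounds, and Section 6 discusses limitations. The proofs are in the appendices.

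## 2 Related Work

Bandit-based Monte Carlo methods turn deterministic computations into estimation problems [3]. For a single softmax, [1] estimates the largest probabilities, and [4, 5] draw samples. For a general function $f$ of $n$ arm means with Lipschitz gradient, [2] uses about $\|\nabla f\|_1^2/\varepsilon^2+n^2/\varepsilon$ pulls. The second term controls the nonlinear part of the error. Such losses are real without further structure: efficient estimation of a general smooth function of a Gaussian mean requires more vector observations than dimensions [11, 12]. Sums of one-dimensional functions can be handled by polynomial approximation [13, 14]. We treat deep compositions, where the number of observations can be polylogarithmic in the dimension.

For whole networks, Baykal et al. [6] sample weights with a cost governed by the cancellation in each layer. Arora et al. [7] analyze noise through interlayer Jacobians, and they assume that the linearization is accurate. We prove that it can be made accurate. Szegedy [8] obtains width-independent bounds for networks of bounded complexity by recursive sampling. General estimators for nested expectations [9, 10] have guarantees that deteriorate exponentially with the nesting depth.

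Several of our tools are classical. Running interconnected noisy copies goes back to von Neumann [15]. Our gate is a jackknife pseudo-value [17] of a U-statistic [16]. Rejection sampling with a Poisson number of unbiased estimates appears in [5, 18]. The norm in Appendix B.2 follows Rota and Strang [19], and the ReLU lower bound uses the moment-matching priors of [13, 14]. Our contributions are the wiring of the replicas, its analysis, and the resulting characterization.

## 3 Problem Formulation

The network (1) has $n$ neurons in $L$ layers, and skip connections are allowed. The last layer has no activation, and we write $\boldsymbol p$ for its softmax. The temperature is absorbed into the weights.

A *read* of row $i$ returns an independent pair $(J,A)$ with $|A|\le\sigma$, where $\sigma\ge1$. The index $J$ is $0$ or an earlier neuron, and

$$\mathbb E[A\mathbf 1\{J=j\}]=W_{ij},\qquad \mathbb E[A\mathbf 1\{J=0\}]=b_i .$$

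For example, sampling entries in proportion to their magnitudes lets $\sigma$ be the largest absolute row sum. Products with the network's input are included in $b$, so the setting of [1] corresponds to $L=1$.

We also consider the *bandit model*, as in [2]. There $W$ is known, and pulling arm $i$ returns a value in $[-\sigma,\sigma]$ with mean $b_i$.

**Notation:** Logarithms are natural unless marked, and $C$ denotes an absolute constant. Put

$$S(z')=\big(I-W\operatorname{diag}\phi'(z')\big)^{-1}.$$

Its entry $(i,j)$ is $\partial z_i/\partial b_j$ when the pre-activations equal $z'$. A *budget* is a vector $N$ of positive integers, with total $B=\sum_jN_j$. Fix a radius $0<\eta\le1/2$. The *noise gain* $G(N)$ is defined by

$$G(N)^2=\max_{\|z'-z\|_\infty\le\eta}\ \max_i\ \sum_j S(z')_{ij}^2\,\frac{\sigma^2}{N_j}.\tag{2}$$

This is the largest variance predicted by linearization when neuron $j$ receives independent noise of variance $\sigma^2/N_j$. It ignores bias entirely.

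Our goals are to estimate $z$ within $\varepsilon$ in every coordinate, and to sample from $\boldsymbol p$. The first goal determines every entry of $\boldsymbol p$ within a factor $e^{2\varepsilon}$.

## 4 `ReplicaNet` Algorithm

Fix an integer order $m\ge2$, and let $r=\lfloor\log_2m\rfloor+1$. A *replica* is a word

$$v=(l_1,a_1)\cdots(l_k,a_k),\qquad 0\le k\le r,\quad 1\le l_1<\dots<l_k<L,\quad a_s\in\{1,\dots,m\}.$$

There are $P\le(Lm)^r$ replicas. Replica $v$ runs up to layer $\operatorname{top}(v)=l_1$, and the empty word runs up to layer $L$. At a layer $l<\operatorname{top}(v)$, it consults $m$ *helpers*

$$v[l,a]=\text{the word }(l,a)v\text{ cut to its first }r\text{ letters},\qquad a=1,\dots,m.$$

We also write $v[l,0]=v$.

Let $\operatorname{Sym}_k(x_1,\dots,x_m)$ be the average of all products of $k$ of its arguments with distinct indices, and let $\operatorname{Sym}_0=1$. We replace each activation $\phi$ by

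$$\operatorname{Gate}_\phi(y_0,\dots,y_m)=\sum_{k=0}^m(1-k)\frac{\phi^{(k)}(y_0)}{k!}\operatorname{Sym}_k(y_1-y_0,\dots,y_m-y_0).\tag{3}$$

For a failure probability $\delta$ and the constant $C_0$ of Assumption 1 below, set

$$q=\frac14\Big(\frac{\delta}{80B}\Big)^{1/m},\qquad Q=m\log\frac{mPB}{\delta^2},\qquad M=\big\lceil(900C_0/q)^2Q\big\rceil .$$

---

**Algorithm 1** `ReplicaNet`

1. **Input:** row samplers, budget $N$, order $m$, parameters $\sigma,C_0,\delta$.
2. **For** $l=1,\dots,L$:
   - For each replica $v$ with $\operatorname{top}(v)\ge l$ and each neuron $i$ in layer $l$, use fresh reads and Lemma 1 to draw
   $$Y_{v,i}\sim\mathcal N\Big(b_i+\sum_jW_{ij}h_{v,j},\ \frac{\sigma^2}{MN_i}\Big).$$
   - For each replica $v$ with $\operatorname{top}(v)>l$ and each neuron $i$ in layer $l$, set
   $$h_{v,i}=\operatorname{Gate}_{\phi_i}\big(Y_{v[l,0],i},\dots,Y_{v[l,m],i}\big).$$
   Replace this value by $0$ if it is undefined or lies outside $[-2,2]$.
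3. **Return** the vector $Y$ computed by the empty word.

---

Let $\omega_j$ be the maximum minus the minimum of $\phi_j'$ on $[z_j-\eta,z_j+\eta]$.

**Assumption 1.** *Each $\phi_j$ is holomorphic near the complex disc $|\zeta-z_j|\le2\eta$. On this disc, $|\phi_j|\le1$ and $|\phi_j'(\zeta)-\phi_j'(z_j)|\le C_0\omega_j$, where $C_0\ge1$.*

After rescaling, any fixed analytic activation on a compact range satisfies this for all small $\eta$, with $C_0$ independent of $\eta$ (Lemma 2). Examples include GELU, SiLU, tanh, the exponential and polynomials.

**Proposition 1.** *Suppose that Assumption 1 holds, $\delta\in(0,1/2)$, and $G(N)\le\varepsilon\le\eta/L$. Then there is an event $\mathcal E$ of probability at least $1-\delta$ such that the output of Algorithm 1 satisfies*

$$\|Y-z\|_\infty\le\varepsilon\ \text{ on }\mathcal E,\qquad \big\|\mathbb E[(Y-z)\mathbf 1_{\mathcal E}]\big\|_\infty\le\delta .$$

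*The expected number of reads of row $i$ is at most*

$$C\,C_0^2\,N_i\,(B/\delta)^{2/m}\,(Lm)^{\log_2m+3}\log(B/\delta).$$

Choosing a logarithmic order gives the main result.

**Theorem 1.** *Under the same hypotheses, let $\ell=\lceil\log(8B/\delta)\rceil$. Using*

$$C_0^2\,N_i\,(L\ell)^{O(\log\ell)}$$

*expected reads of each row $i$, one can*

1. *estimate every pre-activation within $\varepsilon$, simultaneously with probability at least $1-\delta$;*
2. *draw an index whose law is within total variation distance $\delta$ of $\boldsymbol p$.*

*The expected number of real operations, scalar random draws and evaluations of activation derivatives is at most $C_0^2B(L\ell)^{O(\log\ell)}$.*

When $W$ is known, replicas can share their samples.

**Theorem 2.** *In the bandit model, under the same hypotheses, both tasks of Theorem 1 can be performed with $C_0^2N_i(L\ell)^{O(1)}$ expected pulls of each arm $i$.*

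The algorithm for Theorem 2 may take time exponential in $L$.

The proofs expand the error in powers of the Gaussian noise. The wiring makes the first $m$ terms exactly centered. A centered function of Gaussians is controlled by its gradient, and each gradient is controlled by (2) and the lower-order terms. Induction then shows that the terms decay geometrically.

### 4.1 Interpreting Theoretical Results

The hypotheses involve no product of layer norms and no bound on the $\ell_1$ norm of a gradient. It is enough to control the Jacobian at the actual input.

**Corollary 1.** *Let the activations and their ranges come from a fixed finite list, each as in Lemma 2. Suppose that $W$ and $S(z)$ have operator norm at most $\Lambda\ge1$. Then, for any $\varepsilon>0$, the conclusions of Theorems 1 and 2 hold with the uniform budget*

$$N_i=O\big(\sigma^2\Lambda^2(\varepsilon^{-2}+\Lambda^4L^2)\big).$$

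*Proof.* Take $\eta=c/\Lambda^2$, with $c>0$ small and depending only on the list. A Neumann series gives $\|S(z')\|\le2\Lambda$ whenever $\|z'-z\|_\infty\le\eta$. Hence $G(N)\le2\Lambda\sigma/\sqrt{N_i}$. Apply the theorems at accuracy $\min(\varepsilon,\eta/L)$. ∎

In particular, suppose that $\sigma$, $\Lambda$ and $L$ are polylogarithmic in $n$. Then a sample with inverse-polynomial error takes $n\exp(O((\log\log n)^2))$ operations, although the network may have order $n^2$ weights.

### 4.2 Implementation details and extensions

**Other noise sources:** Reads enter only through Lemma 1. The results therefore also apply to a device that returns $b_i+\sum_jW_{ij}h_j$ with independent Gaussian noise of variance $\sigma^2$ whenever $\|h\|_\infty\le2$.

**Attention:** Products reduce to squares through $4ab=(a+b)^2-(a-b)^2$. Attention with bounded scores can thus be written as (1), using squares, exponentials and reciprocals. This creates neurons for every pair of tokens, but they can be evaluated on demand and cached.

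Suppose that a set $V$ contains the outputs, and that every directed path avoiding $V$ has at most $c$ neurons. Evaluate $V$ in every replica, with a uniform budget $N_0$. Each read requests at most $m+1$ further values, so the expected number of reads is $|V|P\cdot O(mMN_0)^{c+1}$.

For attention, take $V$ to be the per-token neurons, which gives $c=3$. When $L$, $C_0$ and $N_0$ are polylogarithmic, the cost is nearly linear in the number of tokens times the width.

## 5 Lower Bounds

Both lower bounds hold in the bandit model and allow adaptive algorithms. If the absolute row sums of $W$ are at most $\sigma$, one pull simulates a read with parameter $2\sigma$. The bounds then apply to reads as well.

Consider the nearby instances

$$\mathcal B=\{z'-W\phi(z'):\|z'-z\|_\infty\le2\eta\}.$$

These are the bias vectors whose pre-activations lie within $2\eta$ of $z$.

**Theorem 3.** *Suppose that Assumption 1 holds, $\mathcal B\subseteq[-\sigma/2,\sigma/2]^n$, and $\varepsilon\le\eta/(75C_0L)$. Let the rewards be $\pm\sigma$. Suppose that on every instance in $\mathcal B$, an algorithm pulls each arm $i$ at most $N_i$ times in expectation and estimates all pre-activations within $\varepsilon$ with probability at least $3/4$. Then $G(N)\le8\varepsilon$.*

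Since $G(64N)=G(N)/8$, Theorems 1–3 describe the feasible budgets of each such network. They do so up to the stated overhead and a constant factor in the radius.

The upper bounds fail for ReLU.

**Theorem 4.** *For every sufficiently large power of two $w$, there is a network with $O(w\log w)$ neurons, $O(\log w)$ layers, identity and ReLU activations, and rewards $\pm1$, with the following properties.*

1. *For any choice of slopes in $[0,1]$, a budget of total $O(w\log^2w/\varepsilon^2)$ has noise gain at most $\varepsilon$.*
2. *Suppose an algorithm estimates the output within $1/4$, with probability at least $0.9$, on all instances whose pre-activations lie in $[-2,2]$. Then it uses $\Omega(w^2/\log^2w)$ expected pulls on one of them.*

The network of Theorem 4 exhibits three different exponents at constant accuracy (Appendix B.6).

| Activation | Method | Total pulls, up to logarithms |
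|---|---|---|
| Square | Theorem 2 | $w$ suffice |
| Square | Plug-in estimate with constant bias | $w^{3/2}$ are needed |
| ReLU | Any adaptive algorithm | $w^2$ are needed |

## 6 Discussion, Limitations, and Future Work

For analytic networks, the linearized variance determines the cost of estimating all neurons up to a small overhead. This remains true when the uncorrected network is far from its linearization.

**Limitations:** The budget is an input to the algorithm, much as the variance proxy is in [1]. Sampling only saves work when $\sigma^2$ is much smaller than the fan-in, which fails for dense rows with entries of size $1/\sqrt{\text{fan-in}}$. Theorem 3 concerns all neurons, and estimating only the logits may be cheaper. Our constants are large, and we make no claim about wall-clock time.

Two questions remain open. Can the overhead of Theorem 2 be achieved efficiently with unknown weights? Can a good budget be learned from the reads themselves?

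# A Preliminaries

## A.1 Gaussian estimates from bounded samples

**Lemma 1.** *From independent samples in $[-1,1]$ with unknown mean $\mu$, one can draw exactly from $\mathcal N(\mu,1)$ using $O(1)$ samples in expectation.*

*Proof.* Propose $x$ with density proportional to $e^{-x^2/2+|x|}$. Take a $\operatorname{Poisson}(2|x|)$ number of samples $U_s$, and accept with probability $\prod_s(1+\operatorname{sgn}(x)U_s)/2$. Repeat until a proposal is accepted.

Given $x$, the acceptance probability is $e^{\mu x-|x|}$. Accepted proposals therefore have density proportional to $e^{-x^2/2+\mu x}$. Each attempt uses $O(1)$ expected samples and succeeds with probability at least $1/(2\sqrt e)$. ∎

In Algorithm 1, apply this to $Ah_{v,J}/(2\sigma)$, with $h_{v,0}=1$. Average $4MN_i$ outputs and multiply by $2\sigma$. Conditionally on the past, the resulting noise $\xi_{v,i}$ has law $\mathcal N(0,\sigma^2/(MN_i))$. All these noises are therefore independent.

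## A.2 Analytic activations

**Lemma 2.** *Let $\phi$ be real-analytic near a compact interval $I$, with $|\phi|\le1/2$ on $I$. There are $\eta_0$ and $C_0$ such that Assumption 1 holds at every $z\in I$ for every $\eta\le\eta_0$.*

*Proof.* The bound $|\phi|\le1$ follows by continuity, and the affine case is immediate. Otherwise, compactness gives $k$ and $c>0$ with $\max_{1\le s\le k}|\phi^{(s+1)}|/s!\ge c$ on $I$.

Consider $x\mapsto\phi'(z+\eta x)-\phi'(z)$. Its degree-$k$ Taylor polynomial has a coefficient of magnitude at least $c\eta^k$. The remainder is $O(\eta^{k+1})$ on $|x|\le2$, uniformly in $z$. On real polynomials of degree at most $k$ that vanish at zero, the oscillation on $[-1,1]$ and the supremum on $|x|\le2$ are equivalent norms. For small $\eta$ the remainder is negligible in both. ∎

## A.3 Results used without proof

**Gaussian moments [20].** If $F$ is a polynomial of a standard Gaussian vector and $p\ge2$, then
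$$\|F-\mathbb EF\|_{L^p}\le\tfrac\pi2\sqrt p\,\big\|\,\|\nabla F\|_2\big\|_{L^p}.$$

**Local lemma [21].** Let finitely many events $\mathcal A$ be determined by independent variables. Suppose there are $x_{\mathcal A}\in(0,1)$ with $\mathbb P(\mathcal A)\le x_{\mathcal A}\prod(1-x_{\mathcal A'})$, where the product is over the other events sharing a variable with $\mathcal A$. Then all the events can be avoided.

**Change of measure [22].** For two bandit instances and an algorithm that stops almost surely,
$$\sum_i\mathbb E[T_i]\,\mathrm{KL}_i\ge\mathrm{kl}\big(\mathbb P(\mathcal A),\mathbb P'(\mathcal A)\big).$$
Here $T_i$ counts pulls of arm $i$, $\mathrm{KL}_i$ is the divergence between its two reward laws, $\mathcal A$ is any event determined by the run, and $\mathrm{kl}$ is binary relative entropy.

**Moment matching [13, 14].** For each even $k\ge2$, there are symmetric laws $\nu_0,\nu_1$ on $[-1,1]$ with equal first $k$ moments and $\int|x|\,d(\nu_1-\nu_0)\ge c/k$, where $c>0$ is absolute.

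# B Proofs

Write $S=S(z)$, $G=G(N)$ and $R=\operatorname{diag}(\sigma/\sqrt{N_j})$. Thus $G$ is the maximum of $\|S(z')R\|_{2\to\infty}$ over the box in (2). In B.3–B.5 we put

$$\theta=\frac{\varepsilon}{32C_0},\qquad\text{so that}\qquad \frac{LC_0\theta}{\eta}\le\frac1{32}.\tag{4}$$

## B.1 The gate

For neuron $j$, let $c_k=\phi_j^{(k)}(z_j)/k!$, and define

$$\Psi_j(e_0,\dots,e_m)=\sum_{k=2}^mc_k\big[k\,e_0\operatorname{Sym}_{k-1}(e_1,\dots,e_m)-(k-1)\operatorname{Sym}_k(e_1,\dots,e_m)\big].$$

Cauchy's estimate gives $k|c_k|\le C_0\omega_j\eta^{1-k}$ for $k\ge2$. Hence there are numbers $\gamma_A\ge0$, independent of $j$, such that

$$\Psi_j(e)=\sum_{\substack{A\subseteq\{0,\dots,m\}\\|A|\ge2}}\psi_{jA}\prod_{a\in A}e_a,\qquad|\psi_{jA}|\le\omega_j\gamma_A,\qquad\sum_{|A|=s}\gamma_A\le2C_0\eta^{1-s}.\tag{5}$$

**Lemma 3.** *Let $y_a=z_j+e_a$, with $|e_a|\le\rho\le\eta/16$ for all $a$. Then $|\operatorname{Gate}_{\phi_j}(y)|\le2$, and*

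$$\big|\operatorname{Gate}_{\phi_j}(y)-\phi_j(z_j)-\phi_j'(z_j)e_0-\Psi_j(e)\big|\le2C_0\omega_j\eta\,(8\rho/\eta)^{m+1}.$$

*Proof.* Cauchy's estimate at $y_0$ bounds (3) by $\sum_k|1-k|(2\rho/\eta)^k\le2$.

For a polynomial $f$ of degree at most $m$, the expression
$$\sum_k\frac{f^{(k)}(c)}{k!}\operatorname{Sym}_k(y_1-c,\dots,y_m-c)$$
is the unique symmetric multi-affine function that equals $f$ on the diagonal. It is therefore independent of $c$.

Let $\tau$ be the degree-$m$ Taylor polynomial of $\phi_j$ at $z_j$, and take $f(x)=\tau(x)+\tau'(x)(y_0-x)$. Choosing $c=y_0$ gives $\operatorname{Gate}_\tau(y)$. Choosing $c=z_j$ gives $c_0+c_1e_0+\Psi_j(e)$. The error we must bound is thus $\operatorname{Gate}_{\phi_j-\tau}(y)$.

On the disc of radius $8\rho$ about $z_j$, we have $|\phi_j-\tau|\le C_0\omega_j\eta(8\rho/\eta)^{m+1}$. Apply Cauchy's estimate with radius $7\rho$ about $y_0$, and use $\sum_k|1-k|(2/7)^k<2$. ∎

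## B.2 A norm adapted to the network

Call a diagonal matrix $E$ *admissible* if it is supported on one layer and $|E_{jj}|\le\omega_j$ for all $j$.

**Lemma 4.** *Let $S'=S(z')$, where $\|z'-z\|_\infty\le\eta$. For admissible $E_1,\dots,E_k$,*

$$\|S'WE_1\,S'WE_2\cdots S'WE_k\,S'R\|_{2\to\infty}\le2^kG.$$

*Proof.* The product vanishes unless the layers of $E_1,\dots,E_k$ strictly decrease. In that case it is the mixed derivative of $D\mapsto(I-WD)^{-1}R$ in these directions, since all other orderings vanish.

A directed path visits each layer at most once, so this map is affine in each layer's block of $D$. Each $E_s$ is the difference of two blocks whose entries lie in the ranges of the $\phi_j'$ on $[z_j-\eta,z_j+\eta]$. The derivative is therefore a signed sum of $2^k$ matrices $S(z'')R$ with $\|z''-z\|_\infty\le\eta$. Each has norm at most $G$. ∎

Define

$$\|x\|_*=\sup_{k\ge0}\ \sup_{E_1,\dots,E_k\text{ admissible}}2^{-k}\,\|SWE_1\cdots SWE_k\,x\|_\infty .$$

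This norm has four properties.

- **(N1)** $\|x\|_\infty\le\|x\|_*$. Also, $|y|\le|x|$ coordinatewise implies $\|y\|_*\le\|x\|_*$.
- **(N2)** If $y$ is supported on one layer and $|y_j|\le\omega_j|x_j|$ for all $j$, then $\|SWy\|_*\le2\|x\|_*$.
- **(N3)** $\|SRx\|_*\le G\|x\|_2$.
- **(N4)** If $G\le1$, then $\|\mathbf 1\|_*\le B$.

For (N1), absorb the coordinate ratios into $E_k$. For (N2), write $y=Ex$ with $E$ admissible. Property (N3) is Lemma 4. For (N4), column $j$ of $SR$ has $j$th entry $\sigma/\sqrt{N_j}$. By (N1) and (N3), the $j$th basis vector then has norm at most $G\sqrt{N_j}/\sigma\le N_j$, and we sum over $j$.

## B.3 The error expansion

For a family $x=(x_v)$ of vectors indexed by replicas, define a vector $\Psi_v(x)$ as follows. At a neuron $j$ in a layer $l<\operatorname{top}(v)$, it equals $\Psi_j(x_{v[l,0],j},\dots,x_{v[l,m],j})$. Elsewhere it is zero. Also set $\xi_{v,j}=0$ above layer $\operatorname{top}(v)$.

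The system

$$x_v=S\xi_v+SW\,\Psi_v(x)\tag{6}$$

is triangular in the layers, so its solution is a polynomial in the noise. Let $X_v^k$ be the homogeneous part of degree $k$. Then $X_v^1=S\xi_v$. For $k\ge2$, $X_v^k$ is $SW$ applied to the vector whose entry at a neuron $j$ in a layer $l<\operatorname{top}(v)$ is

$$\sum_A\psi_{jA}\sum_{\substack{k_a\ge1\\ \sum_{a\in A}k_a=k}}\ \prod_{a\in A}X^{k_a}_{v[l,a],j}.\tag{7}$$

**Lemma 5.** *$\mathbb EX_v^k=0$ for every replica $v$ and every $k\le m$.*

*Proof.* Expanding (7) writes each coordinate of $X_v^k$ as a deterministic linear combination of monomials. Each monomial corresponds to a tree with $k$ leaves, whose nodes are labelled by replicas:

- The root has label $v$.
- An internal node with label $u$ acts at a layer $l<\operatorname{top}(u)$. Its children have labels $u[l,a]$ for $a$ in a set $A$ with $|A|\ge2$.
- The layers of internal nodes strictly decrease away from the root.
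- A leaf with label $u$ contributes one coordinate of $\xi_u$.

The *history* of a leaf is the list of pairs $(l,a)$ with $a\ne0$ on its path from the root. Distinct leaves have distinct histories. Indeed, where their paths separate they either record different pairs, or only one of them records a pair at that layer.

Consider the letters of a leaf's label whose layer is below $\operatorname{top}(v)$. If the history has fewer than $r$ entries, these letters are exactly the history in reverse order. Otherwise there are $r$ such letters. A leaf whose history has fewer than $r$ entries therefore shares its label with no other leaf.

Every internal node has at least two children, so some leaf has depth at most $\log_2k<r$. Its noise is centered and independent of all the other factors. The monomial thus has mean zero. ∎

Let $F_k=\max_v\|X_v^k\|_\infty$.

**Lemma 6.** *$\|F_k\|_{L^{Q/k}}\le\theta(q/e)^k$ for every $k\le m$.*

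*Proof.* Regard the noises as scaled coordinates of one standard Gaussian vector. Let $H_k$ be the maximum over $v$ of the norm of the derivative of $X_v^k$, as a map from $\|\cdot\|_2$ to $\|\cdot\|_*$. Put $\lambda_k=5\sqrt Q\,\|H_k\|_{L^{Q/k}}$.

By (N1), every coordinate of $X_v^k$ has gradient norm at most $H_k$. Since $Q/k\ge\max(2,\log(nP))$, Lemma 5 and the Gaussian moment inequality give

$$\|F_k\|_{L^{Q/k}}\le(nP)^{k/Q}\,\tfrac\pi2\sqrt Q\,\|H_k\|_{L^{Q/k}}\le\lambda_k .$$

By (N3), $H_1\le G/\sqrt M$. The choice of $M$ then gives $\lambda_1\le\theta q/(2e)$.

For $k\ge2$, differentiate (7), apply (N2) to each of the at most $L$ layers, and use (5):

$$H_k\le4LC_0\sum_{s\ge2}s\,\eta^{1-s}\sum_{k_1+\dots+k_s=k}H_{k_1}F_{k_2}\cdots F_{k_s}.$$

Hölder's inequality with exponents $Q/k_1,\dots,Q/k_s$ yields

$$\lambda_k\le4LC_0\sum_{s\ge2}s\,\eta^{1-s}\sum_{k_1+\dots+k_s=k}\lambda_{k_1}\cdots\lambda_{k_s}.$$

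Set $\Sigma_k=\sum_{t\le k}(e/q)^t\lambda_t$, so that $\Sigma_1\le\theta/2$. If $\Sigma_{k-1}\le\theta$, then (4) gives

$$\Sigma_k\le\frac\theta2+4LC_0\sum_{s\ge2}s\,\eta^{1-s}\theta^s\le\frac\theta2+\frac{12LC_0\theta^2}{\eta}\le\theta .$$

Induction gives $\Sigma_m\le\theta$, and hence $\lambda_k\le\theta(q/e)^k$. ∎

## B.4 Proofs of Proposition 1 and Theorem 1

*Proof of Proposition 1.* Let $\mathcal E$ be the event that $F_k\le\theta q^k$ for all $k\le m$. Lemma 6 and Markov's inequality give $\mathbb P(\mathcal E^c)\le me^{-Q}\le\delta^2$. We work on $\mathcal E$ until the last step.

**The truncated series nearly solves (6).** Put $X_v=\sum_{k\le m}X_v^k$, so that $\|X_v\|_\infty\le2\theta q$. Then

$$X_v=S\xi_v+SW\big(\Psi_v(X)-\alpha_v\big),$$

where $\alpha_v$ collects the terms of $\Psi_v(X)$ of degree above $m$. For $k>m$ we have $q^k\le(2q)^{m+1}2^{-k}$. Hence (4) and (5) give

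$$|\alpha_{v,j}|\le\omega_j(2q)^{m+1}\sum_{s\ge2}2C_0\eta^{1-s}\theta^s\le\frac{\omega_j\theta}{L}(2q)^{m+1}.$$

**The algorithm follows the series.** Let $e_v=Y_v-z$. For the analysis only, continue each replica above its top layer using the tangent lines of the activations at $z$. Subtracting (1) gives

$$e_v=S\xi_v+SW\big(\Psi_v(e)+\beta_v\big).$$

Here $\beta_{v,j}=h_{v,j}-\phi_j(z_j)-\phi_j'(z_j)e_{v,j}-\Psi_v(e)_j$, which vanishes from layer $\operatorname{top}(v)$ onward.

Let $\Delta_l$ be the maximum over $v$ of the $*$-norm of $e_v-X_v$ restricted to layers $1,\dots,l$. We claim that

$$\Delta_l\le40B\theta(2q)^{m+1}.\tag{8}$$

The right side is at most $\delta\theta q$, by the choice of $q$.

We have $\Delta_1=0$. Suppose that (8) holds for $l-1$. On layers below $l$, all errors then satisfy $|e_{v,j}|\le3\theta q\le\theta$. Apply Lemma 3 with $\rho=3\theta q$. No gate on these layers is replaced by zero, and

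$$|\beta_{v,j}|\le2C_0\omega_j\eta\,(12\theta/\eta)^2(2q)^{m+1}\le\frac{9\omega_j\theta}{L}(2q)^{m+1}.$$

On $[-\theta,\theta]^{m+1}$, (5) bounds the partial derivatives of $\Psi_j$ by $\omega_j\kappa_a$, for numbers $\kappa_a$ independent of $j$ with

$$\sum_a\kappa_a\le2C_0\sum_{s\ge2}s(\theta/\eta)^{s-1}\le\frac1{4L}.$$

Now $e_v-X_v=SW(\Psi_v(e)-\Psi_v(X)+\alpha_v+\beta_v)$. Layers up to $l$ of this vector depend only on layers below $l$ of the bracket. Applying (N1), (N2) and (N4) layer by layer gives

$$\Delta_l\le\tfrac12\Delta_{l-1}+20B\theta(2q)^{m+1}.$$

This proves (8).

**Conclusion.** On $\mathcal E$ we have $\|Y-z\|_\infty\le3\theta q\le\varepsilon$. Each $X_{v,i}$ is centered by Lemma 5, and has $L^2$ norm at most $2\theta q$ by Lemma 6. The Cauchy–Schwarz inequality therefore gives

$$\big|\mathbb E[(Y_i-z_i)\mathbf 1_{\mathcal E}]\big|\le\delta\theta q+2\theta q\sqrt{\mathbb P(\mathcal E^c)}\le\delta .$$

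Row $i$ is read $O(PMN_i)$ times in expectation. Substituting the parameters gives the stated bound. ∎

*Proof of Theorem 1.* Apply Proposition 1 with $m=\ell$ and failure parameter $\delta'=\delta/8$. This proves the estimation claim. Each gate takes $O(m^2)$ operations, which gives the operation count.

To sample, run Algorithm 1 once and call its output $\hat z$. Then repeat the following steps until an index is accepted.

1. Draw $i$ from the softmax of the last layer of $\hat z$.
2. Make a $\operatorname{Poisson}(2)$ number of fresh runs. For each run $s$, let $U_s$ be $Y_i-\hat z_i$ clipped to $[-1,1]$.
3. Accept $i$ with probability $\prod_s(1+U_s)/2$.

Given $\hat z$ and $i$, the acceptance probability is $e^{u_i-1}$, where $u_i=\mathbb EU_s$. The expected number of runs is thus $O(1)$, and the output law is proportional to $e^{\hat z_i+u_i}$.

With probability at least $1-\delta'$, we have $\|\hat z-z\|_\infty\le1/2$. Clipping then has no effect on $\mathcal E$, so Proposition 1 gives $|\hat z_i+u_i-z_i|\le3\delta'$. The total variation error is at most $\delta'+1-e^{-6\delta'}\le\delta$. ∎

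## B.5 Proof of Theorem 2

Take $m=\ell$ and $r=L$, so that words are never cut. There are $P\le(m+1)^L$ replicas. Joining each to its helpers gives a tree of maximum degree at most $D=Lm$.

We first color this tree with $K=2m(22D^2)^4$ colors, so that every connected set of $s\le2m$ vertices receives more than $3s/4$ colors. Under a uniformly random coloring, a given set fails with probability at most

$$2^s(2m/K)^{s/4}=(11D^2)^{-s}.$$

A vertex lies in at most $D^{2s}$ connected sets of size $s$, as one sees by encoding a set with a tour. Give each set of size $s$ the weight $(8D^2)^{-s}$. The sets meeting a given set of size $s$ have total weight at most $s/7$. Since $(11D^2)^{-s}\le(8D^2)^{-s}e^{-2s/7}$, the local lemma supplies the coloring.

For each color, draw one Gaussian estimate of $b$ with variances $\sigma^2/(MN_i)$. Every replica of that color uses this estimate, together with the exact product $Wh_v$.

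Independence of the replicas was used only in Lemma 5, so we prove that lemma again. A tree with $k\le m$ leaves has at most $2k-1$ nodes. Its labels form a connected set of $s\le2k-1$ replicas. Its leaves have distinct labels, because they have distinct histories. If every leaf shared its color with another leaf, this set would receive at most $s-k/2<3s/4$ colors. Some leaf therefore has a color of its own, and the monomial is centered.

Lemma 6 and B.4 now apply unchanged. Arm $i$ is pulled $O(KMN_i)$ times in expectation. Both $K$ and $M/C_0^2$ are $(L\ell)^{O(1)}$, because $P$ enters $M$ only through $\log P$. ∎

## B.6 Proofs of the lower bounds

*Proof of Theorem 3.* Choose $z'$, $i$ and a unit vector $x$ with $(S(z')Rx)_i=G$ and $\|z'-z\|_\infty\le\eta$. Write $S'=S(z')$ and $\rho=\eta/(10C_0L)$.

Cauchy's estimate gives $|\phi_j''|\le2C_0\omega_j/\eta$ within $3\eta/2$ of $z_j$. If $\|z''-z'\|_\infty\le\rho$, the change of slopes $E=\operatorname{diag}(\phi'(z'')-\phi'(z'))$ thus satisfies $|E_{jj}|\le\omega_j/(5L)$. Expand $S(z'')-S'=\sum_{k\ge1}(S'WE)^kS'$, split $E$ into layers, and apply Lemma 4:

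$$\|(S(z'')-S')R\|_{2\to\infty}\le G\sum_{k\ge1}\binom Lk\Big(\frac2{5L}\Big)^k\le\frac G2 .$$

Start from $b'=z'-W\phi(z')$, and move the biases along $b'+tRx$. While the pre-activations stay within $\rho$ of $z'$, each moves at speed at most $3G/2$, and neuron $i$ increases at speed at least $G/2$.

Stop at $t=5\varepsilon/G$. Since $7.5\varepsilon\le\rho$, the whole path stays in this region, and so in $\mathcal B$. Neuron $i$ has moved by more than $2\varepsilon$. The algorithm therefore distinguishes the two endpoints with error at most $1/4$.

For rewards $\pm\sigma$ with means $a,a'\in[-\sigma/2,\sigma/2]$, the divergence is at most $4(a-a')^2/(3\sigma^2)$. Change of measure gives

$$\tfrac12\log3=\mathrm{kl}(3/4,1/4)\le\tfrac43t^2=\frac{100\varepsilon^2}{3G^2}.$$

Hence $G\le8\varepsilon$. ∎

*Proof of Theorem 4.*

**The network.** The first layer has $w$ neurons with unknown biases $b$. The next $\log_2w$ layers are orthogonal butterfly layers computing $y=Ub$, where $U$ is the normalized Walsh–Hadamard matrix. Apply ReLU to $y$. A binary tree with weights $1/\sqrt2$ and known biases then computes

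$$f=w^{-1/2}\sum_j\big(\operatorname{ReLU}(y_j)-\mu_0\big),$$

with $\mu_0$ chosen below. All other activations are the identity.

Every layer's matrix has operator norm one. For slopes in $[0,1]$, each row of $S$ therefore has squared norm at most $L$. This proves the first property.

**Two priors.** Take the moment-matching laws with $k=2\log_2w$. Rescale them to $[-a,a]$ so that their ReLU means satisfy $\mu_1-\mu_0=w^{-1/2}$. Then $a=O(\log w/\sqrt w)$.

Under prior $s\in\{0,1\}$, draw the $y_j$ independently from $\nu_s$ and set $b=U^\top y$. By Hoeffding's inequality, with probability $1-o(1)$ every neuron is within $1/8$ of its mean. In that case all pre-activations lie in $[-2,2]$, and $|f-s|\le1/8$. If some $|b_i|>1$, define the rewards arbitrarily.

Suppose that an algorithm as in the theorem uses at most $T/10$ expected pulls on each of its instances. Stop it after $T$ pulls. It still identifies the prior with probability at least $0.8-o(1)$.

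**The priors are indistinguishable.** Assume that $16a^2T\le w$. Change the laws of the $y_j$ one at a time. When changing $y_j$, condition on the other coordinates, and let $b^0$ be the bias vector at $y_j=0$. Hoeffding's inequality gives $\|b^0\|_\infty\le1/4$, except with probability $o(1/w)$.

Relative to $b^0$, the likelihood ratio of the run is $\prod_{t\le T}(1+y_jZ_t)$. Here $Z_t=U_{ji}x/(1+b_i^0x)$ if pull $t$ is of first-layer arm $i$ and returns $x$. Otherwise $Z_t=0$. Under $b^0$, the $Z_t$ are martingale differences with $|Z_t|\le2/\sqrt w$, whichever arms are chosen.

Let $A_{s,t}$ be the elementary symmetric polynomial of degree $s$ in $Z_1,\dots,Z_t$. Then $A_{s,t}=A_{s,t-1}+Z_tA_{s-1,t-1}$, and the two summands are orthogonal. Induction gives $\mathbb EA_{s,T}^2\le\binom Ts(4/w)^s$.

The first $k$ moments of $y_j$ agree under the two laws. This step therefore changes the law of the run, in total variation, by at most

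$$\sum_{s>k}a^s(4T/w)^{s/2}+o(1/w)\le2^{-k}+o(1/w).$$

Summing over the $w$ steps gives $o(1)$, which contradicts the success probability above. Hence $T>w/(16a^2)=\Omega(w^2/\log^2w)$. ∎

For the table in Section 5, replace ReLU by the square and set $\mu_0=0$. On instances with bounded pre-activations, Corollary 1 applies with $\Lambda=O(\log w)$. This gives the first row. At $b=0$, the plug-in output with $N_i$ pulls of arm $i$ has mean $w^{-1/2}\sum_i1/N_i\ge w^{3/2}/\sum_iN_i$. This gives the second row.
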